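\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\IHT}{\operatorname{IHT}}

\title{Greedy Variance Estimation Beyond the LASSO Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $s$-sparse linear regression with an $n\times p$ design satisfying the Restricted Isometry Property (RIP), LASSO-type methods estimate the noise variance with relative error of order $n^{-1/2}+\eps$, where $\eps=(s/n)\log(ep/s)$. We give an estimator whose error also decreases with the RIP level $\delta$. If $s\ge p^{1/2+b}$ for a fixed $b>0$ and $\sqrt\eps\le\delta\le c_0$, its relative error is $O(\eps/\log^2(1/\delta))$, for every such design and for signals of any size. It uses a logarithmic number of matrix-vector products. We also prove that the squared logarithm cannot be improved. For $p^{1/2+b}\le s\le p^{2/3-b}$ and $p^{-c}\le\eps\le c$, the minimax error on a typical Gaussian matrix, regarded as a fixed design, has exact order $\eps/\log^2(1/\eps)$.
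\end{abstract}

\section{Introduction}
Tuning the LASSO, and drawing inferences from it, both call for an estimate of the noise variance $\sigma^2$. Kennedy and Ward \cite{KW} proposed a fast estimator that cuts the vector of correlations between the response and the design into windows of length $L$ and averages the least energetic half. Their main theorem treats a deterministic $n\times p$ design with the Restricted Isometry Property (RIP) of order $s$ and level $\delta$. Its error bound contains the terms $2\delta\|\beta\|^2/L$ and $5\sigma^2/\log p$. It therefore grows with the signal $\beta$ and is at best logarithmically small.

Better rates come from first fitting $\beta$. The scaled, or square-root, LASSO \cite{BCW,SZ12} has relative error of order $n^{-1/2}+s\log(p)/n$ under restricted eigenvalue conditions. Smaller or sorted penalties replace $\log p$ by $\log(ep/s)$ in the error of the fit \cite{SZ13,Der}. This leads to the benchmark
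\begin{equation}\label{eq:bench}
\frac1{\sqrt n}+\eps,\qquad \eps:=\frac{s\log(ep/s)}{n},
\end{equation}
which is the best rate we know of in the literature for general RIP designs.

Faster rates are known in special models. For an orthonormal design, Comminges, Collier, Ndaoud and Tsybakov \cite{CCNT} show that the minimax rate is $n^{-1/2}+s/(n(1+\log_+(s^2/n)))$. Their estimator uses the empirical characteristic function, as do those of \cite{CJ,KG}. Wang, Yang and Tsybakov \cite{WYT} extend this method to an exactly sparse mean in correlated noise. When the design is Gaussian and independent of $\beta$, the method of moments has error of order $\sqrt p/n$ for $p\ge n$ and bounded signal-to-noise ratio \cite{Dic,VG}; see also \cite{CCCTW}. In the same random-design model, Carpentier and Verzelen \cite{CV} combine a preliminary fit with Fourier statistics to test sparsity. These results do not cover a fixed underdetermined design. There the correlations do not have a sparse mean, and $\beta$ may depend on the design in an arbitrary way.

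\subsection{Our Contribution}
We prove the following.
\begin{itemize}
\item \emph{A faster rate under the RIP alone.} Theorem \ref{thm:main} gives a bound free of $\|\beta\|$ for every design with the RIP of order $s$ and small level. For $s\ge p^{1/2+b}$ and $\delta\ge\sqrt\eps$ the bound is $\eps/\log^2(1/\delta)$, which improves \eqref{eq:bench} by a factor of up to $\log^2p$. When $\delta$ is polynomially small, it equals the optimal rate for orthonormal designs.
\item \emph{A fast algorithm.} The estimator consists of two runs of hard thresholding and an explicit correction. It needs $O(\log(n+\|\beta\|/\sigma))$ products with the design or its transpose.
\item \emph{A matching lower bound.} Theorem \ref{thm:lower} shows that $\eps/\log^2(1/\eps)$ is the minimax rate on a typical fixed Gaussian design, for $p^{1/2+b}\le s\le p^{2/3-b}$ and $p^{-c}\le\eps\le c$. This is polynomially slower than the random-design rate.
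\end{itemize}
Several of our tools are standard: iterative hard thresholding \cite{BD}, splitting a Gaussian observation by adding and subtracting noise \cite{Nem}, moment-matching priors \cite{LNS,CL}, and hiding a non-Gaussian law in an unknown direction \cite{DKS}. The new ingredients are a Fourier correction that vanishes to high order at zero, and a prior that depends on the design and thereby conceals many low-order moments of $\beta$. The approximation phenomenon behind both is that of Lorentz's incomplete polynomials \cite{Lor}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|v\|_{(m)}=\max_{|U|\le m}\|v_U\|$. The map $\mathcal T_s$ keeps the $s$ largest entries of a vector in absolute value, with ties broken by index, and sets the others to zero. We put $\log_+x=\max(\log x,0)$ and $\ell=\log(ep/s)$, so that $\eps=s\ell/n$. The letter $N$ denotes a standard normal variable and $\phi$ its density. Constants $c,C>0$ are universal unless stated otherwise and may change from line to line.

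\section{Problem Statement}
We observe a matrix $X\in\R^{n\times p}$ and
\[
y=X\beta+\eta,\qquad \|\beta\|_0\le s,\qquad \eta\sim\cN(0,\sigma^2I_n),
\]
where $\beta$ and $\sigma>0$ are unknown and $2\le s\le n\le p$. The matrix has the RIP of order $s$ and level $\delta$ if
\[
(1-\delta)\|v\|^2\le\|Xv\|^2\le(1+\delta)\|v\|^2\qquad\text{whenever }\|v\|_0\le s.
\]
Our upper bounds assume
\begin{equation}\label{eq:ass}
\sqrt\eps\le\delta\le c_0
\end{equation}
for a small universal constant $c_0$. The first inequality can be arranged by enlarging $\delta$. A matrix with i.i.d.\ $\cN(0,1/n)$ entries has the RIP at level $C\sqrt\eps$ with probability at least $1-2e^{-s\ell}$, provided $C\sqrt\eps<1$ \cite{FR}.

Fix a sufficiently small universal $\alpha_0\in(0,1/3]$. The \emph{minimax error} $\cR_s(X)$ of a design is the infimum of those $x>0$ for which some estimator $\widehat\sigma^2=\widehat\sigma^2(X,y)$ satisfies
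\[
\sup_{\|\beta\|_0\le s,\ \sigma>0}\P\big(|\widehat\sigma^2/\sigma^2-1|>x\big)\le\alpha_0 .
\]

\section{The Correction -- The Orthonormal Case}
To motivate the estimator, suppose that $X=I$ and that a preliminary estimate has been used to scale $\sigma$ close to $1$. The statistic $\|y\|^2/n$ has bias $\|\beta\|^2/n$. We remove this bias by subtracting $n^{-1}\sum_jf(y_j)$, where for an integer $K\ge1$ and a number $a>0$,
\begin{equation}\label{eq:f}
f(z)=z^2-1-a^2\sum_{m=1}^Kw_m\Big(1-e^{m^2/(2a^2)}\cos\frac{mz}a\Big),\qquad
w_m=\frac{4(-1)^{m-1}}{m^2}\frac{\binom{2K}{K+m}}{\binom{2K}K}.
\end{equation}
Up to a factor of two, the $w_m$ are the classical central difference weights for a second derivative.

\begin{proposition}\label{prop:f}
We have $\sum_m|w_m|\le7$. The function
\[
F_0(u):=\E f(u+N)=u^2-a^2\sum_{m=1}^Kw_m\big(1-\cos(mu/a)\big)
\]
satisfies $|F_0(u)-u^2|\le14a^2$ for all $u$, and $F_0(u)=O(u^{2K+2})$ as $u\to0$.
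\end{proposition}

Thus each nonzero coordinate leaves a bias of $O(a^2)$, and zero coordinates leave none. With $K=1$ this is a linearized form of the estimator in \cite{CCNT}.

For an RIP design we apply $f$ to the correlations between the columns and a residual. Their means off the support are no longer zero. They can be as large as $\delta\sqrt\ell$, and there are about $p$ of them against $s$ on the support. A zero of order $K$ damps each one by a factor $\delta^{cK}$, so we need $K\asymp\ell/\log(1/\delta)$. When $s\ge p^{1/2+b}$, the variance allows a top frequency $K/a$ of order $\sqrt\ell$. Together these give $a^2\asymp\ell/\log^2(1/\delta)$.

\section{Greedy Variance Estimation -- RIP Design Matrix}
Define
\begin{equation}\label{eq:Psi}
k=\frac{\ell}{\log(1/\delta)}+\log_+\frac p{s^2},\qquad
\lambda=\min\Big\{\ell,\ \log_+\frac{s^2}p\Big\},\qquad
\Psi=\frac{k^2}{k+\lambda}.
\end{equation}
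Given a confidence parameter $q\ge2$, we use the function \eqref{eq:f} with
\[
K=\lceil8k\rceil,\qquad T=\sqrt{\frac{k+\lambda}{32q}},\qquad a=\frac KT .
\]
We also put $d=\sqrt\delta$.

\begin{algorithm}[ht]
\caption{Iterative Hard Thresholding, $\IHT(y')$}\label{alg:iht}
\begin{algorithmic}[1]
\State Starting from $\beta^0=0$, iterate $\beta^{i+1}=\mathcal T_s\big(\beta^i+X^T(y'-X\beta^i)\big)$.
\State Return $\beta^i$ for the first $i$ such that $2^{-i}\|y'\|\le\|y'-X\beta^i\|/n$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Corrected Greedy Variance Estimator}\label{alg:main}
\begin{algorithmic}[1]
\State Rescale the columns of $X$ to unit length.
\State Compute $\widetilde\sigma^2=\|y-X\IHT(y)\|^2/n$. If $q\Psi\ge\ell$, return $\widehat\sigma^2=\widetilde\sigma^2$.
\State Set $\tau^2=\exp\big(d\lfloor d^{-1}\log\widetilde\sigma^2\rfloor-d\big)$, and draw an independent $g\sim\cN(0,I_n)$.
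\State Compute $\widehat\beta=\IHT(y+\tau g)$, $\ r=y-\tau g-X\widehat\beta\ $ and $\ z=X^Tr/(\sqrt2\tau)$.
\State Return $\widehat\sigma^2=n^{-1}\big(\|r\|^2-2\tau^2\sum_{j=1}^pf(z_j)\big)-\tau^2$.
\end{algorithmic}
\end{algorithm}

The vectors $y+\tau g$ and $y-\tau g$ are nearly independent, so we can fit on one and correct on the other without splitting the rows of $X$. With high probability, the rounding in step 3 leaves only two possible values of $\tau$, both below $\sigma$.

\begin{theorem}\label{thm:main}
Suppose $X$ has the RIP of order $s$ and level $\delta$, and \eqref{eq:ass} holds. Let $q\ge2$ and $1\le t\le s\ell$. For every $s$-sparse $\beta$ and every $\sigma>0$, the output of Algorithm \ref{alg:main} satisfies
\[
\Big|\frac{\widehat\sigma^2}{\sigma^2}-1\Big|\le C\Big(\sqrt{\frac tn}+\frac sn\min\{q\Psi,\ell\}\Big)
\]
with probability at least $1-e^{-t}-e^{-q}\min\{1,p/s^2\}^{q/4}$. On the same event, steps 2--5 use $O(\log(n+\|\beta\|/\sigma))$ thresholding steps and products with $X$ or $X^T$, and $O(p\log p)$ further scalar operations.
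\end{theorem}

Above the sparsity $\sqrt p$ the bound takes a simple form.

\begin{corollary}\label{cor:main}
In the setting of Theorem \ref{thm:main}, suppose $s\ge p^{1/2+b}$ for some $b\in(0,1/2)$, and take $q=2/b$. With probability at least $1-2/p$,
\[
|\widehat\sigma^2-\sigma^2|\le C_b\,\sigma^2\,\frac{s\log(ep/s)}{n\log^2(1/\delta)},
\]
where $C_b$ depends only on $b$.
\end{corollary}

\begin{remark}
\textbf{Comparison with the window estimator.} The RIP theorem of \cite{KW} requires $2\log^3p\le s\le n/(2\log^3p)$. Throughout that range, for $\delta\le c_0$ and large $p$, Theorem \ref{thm:main} with $t=q=\log p$ gives error $O(\sigma^2/\log^2p)$ or smaller, whatever the size of $\beta$. In exchange we need $\delta\le c_0$, upper bounds on $s$ and $\delta$ as inputs, and logarithmically many passes over $X$. We have not optimized the constants.
\end{remark}

\begin{remark}
\textbf{Smaller sparsities.} At $s\asymp\sqrt p$, the second term of \eqref{eq:bench} is improved by the factor $\log(1/\delta)$. For $s\le p^{1/2-b}$ we have $\Psi\asymp\ell$ and recover \eqref{eq:bench}, in line with the random-design lower bound of \cite[Proposition 2.4]{VG}.
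\end{remark}

\section{Optimality -- Gaussian Design Matrix}
The squared logarithm is not an artifact of the method. It is already present for the standard example of an RIP matrix.

\begin{theorem}\label{thm:lower}
For every $b\in(0,1/12]$ there is $c_b>0$ with the following property. Let $p\to\infty$ with
\[
\sqrt p\le s\le p^{2/3-b},\qquad p^{-c_b}\le\eps\le1/4,
\]
and let $X$ have i.i.d.\ $\cN(0,1/n)$ entries. With probability tending to one,
\[
\cR_s(X)\ge c_b\,\frac{\eps}{\log^2(1/\eps)}.
\]
\end{theorem}

\begin{corollary}\label{cor:sharp}
Fix $b\in(0,1/12]$, and let $p\to\infty$ with $p^{1/2+b}\le s\le n\le p$. The following hold with implied constants depending only on $b$.
\begin{enumerate}
\item[(a)] If $s\le p^{2/3-b}$ and $p^{-c_b}\le\eps\le c$, a Gaussian matrix as above satisfies $\cR_s(X)\asymp\eps/\log^2(1/\eps)$ with probability tending to one.
\item[(b)] If $C\sqrt\eps\le\delta\le p^{-b}$, the supremum of $\cR_s(X)$ over matrices with the RIP of order $s$ and level $\delta$ has order $s/(n\log p)$.
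\end{enumerate}
Algorithm \ref{alg:main} attains both rates.
\end{corollary}

\begin{remark}
\textbf{Fixed and random designs.} The signals used to prove Theorem \ref{thm:lower} satisfy $\|\beta\|^2\le n\sigma^2$. If such a signal is chosen before $X$ is drawn, the method of moments has error $O(\sqrt p/n)$ \cite{Dic,VG}. The rate in Corollary \ref{cor:sharp}(a) is larger by a factor of order at least $p^b/\log p$. A signal chosen after $X$ can arrange its small correlations with the inactive columns so that they cancel its own low-order moments.
\end{remark}

\section{Future Work}
Three questions remain open.
\begin{itemize}
\item Our lower bounds do not determine the rate when $s\ge p^{2/3-o(1)}$ and $\eps=p^{-o(1)}$ hold together. The second moment argument below stops at the exponent $2/3$.
\item We prove sharpness only when $\log(1/\delta)\asymp\log(1/\eps)$, and not in the window $s=p^{1/2+o(1)}$. We do not know whether Theorem \ref{thm:main} is sharp for designs whose RIP level is far larger than that of a Gaussian matrix.
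\item It would be useful to adapt to unknown $s$ and $\delta$, and to study the estimator numerically.
\end{itemize}

\begin{thebibliography}{CCCTW22}
\bibitem[BCW11]{BCW} A. Belloni, V. Chernozhukov and L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika}, 2011.
\bibitem[BD09]{BD} T. Blumensath and M. Davies. Iterative hard thresholding for compressed sensing. \emph{Appl. Comput. Harmon. Anal.}, 2009.
\bibitem[CCCTW20]{CCCTW} A. Carpentier, O. Collier, L. Comminges, A. Tsybakov and Y. Wang. Estimation of the $\ell_2$-norm and testing in sparse linear regression with unknown variance. arXiv:2010.13679.
\bibitem[CCNT21]{CCNT} L. Comminges, O. Collier, M. Ndaoud and A. Tsybakov. Adaptive robust estimation in sparse vector model. \emph{Ann. Statist.}, 2021. arXiv:1802.04230.
\bibitem[CJ10]{CJ} T. Cai and J. Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.}, 2010.
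\bibitem[CL11]{CL} T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 2011.
\bibitem[CV19]{CV} A. Carpentier and N. Verzelen. Optimal sparsity testing in linear regression model. arXiv:1901.08802.
\bibitem[Der17]{Der} A. Derumigny. Improved bounds for Square-Root Lasso and Square-Root Slope. arXiv:1703.02907.
\bibitem[Dic14]{Dic} L. Dicker. Variance estimation in high-dimensional linear models. \emph{Biometrika}, 2014.
\bibitem[DKS17]{DKS} I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem[FR13]{FR} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem[Jan97]{Jan} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
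\bibitem[KG24]{KG} S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
\bibitem[KW18]{KW} C. Kennedy and R. Ward. Greedy variance estimation for the LASSO. arXiv:1803.10878.
\bibitem[LM00]{LM} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 2000.
\bibitem[LNS99]{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 1999.
\bibitem[Lor77]{Lor} G. G. Lorentz. Approximation by incomplete polynomials (problems and results). In \emph{Pad\'e and Rational Approximation}. Academic Press, 1977.
\bibitem[Nem00]{Nem} A. Nemirovski. Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics (Saint-Flour, 1998)}. Springer, 2000.
\bibitem[SZ12]{SZ12} T. Sun and C.-H. Zhang. Scaled sparse linear regression. \emph{Biometrika}, 2012.
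\bibitem[SZ13]{SZ13} T. Sun and C.-H. Zhang. Sparse matrix inversion with scaled Lasso. \emph{J. Mach. Learn. Res.}, 2013.
\bibitem[VG18]{VG} N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli}, 2018. arXiv:1602.08006.
\bibitem[WYT24]{WYT} Y. Wang, P. Yang and A. Tsybakov. Minimax estimation of functionals in sparse vector model with correlated observations. arXiv:2407.14778.
\end{thebibliography}

\appendix

\section{Proof Ingredients}

\begin{proposition}[Lemma 1 in \cite{LM}]\label{prop:chi}
If $Z\sim\chi^2_m$ and $x\ge0$, then $|Z-m|\le2\sqrt{mx}+2x$ with probability at least $1-2e^{-x}$.
\end{proposition}

Let $H_i(z)=\E(z+\sqrt{-1}\,N)^i$ be the Hermite polynomials. They satisfy
\[
H_i'=iH_{i-1},\qquad |H_i(z)|\le(|z|+\sqrt i)^i,\qquad \frac{\phi(z-x)}{\phi(z)}=\sum_{i\ge0}\frac{x^i}{i!}H_i(z).
\]

\begin{proposition}[Hermite expansions and hypercontractivity; see \cite{Jan}]\label{prop:herm}
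\leavevmode
\begin{enumerate}
\item[(a)] If $N,N'$ are jointly Gaussian standard normal variables with correlation $x$, then $\E H_i(N)H_j(N')=i!\,x^i\mathbf 1_{i=j}$. Hence $|\operatorname{Cov}(F(N),F(N'))|\le|x|\operatorname{Var}F(N)$.
\item[(b)] For $|x|\le1$, the operator $U_xF(z)=\E F(xz+\sqrt{1-x^2}N)$ is a contraction on $L^2(\phi)$, and $U_xH_i=x^iH_i$.
\item[(c)] If $Z=\sum_iZ_i$ is the decomposition of a square-integrable function of a Gaussian vector by Hermite degree, then $\|Z-\E Z\|_{L^q}^2\le\sum_{i\ge1}(q-1)^i\,\E Z_i^2$ for $q\ge2$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Bernstein]\label{prop:bern}
If a polynomial $Q$ of degree at most $D$ is bounded by $E$ on $[-1,1]$, its coefficient of order $m\ge1$ is at most $E(eD/m)^m$ in absolute value.
\end{proposition}
Indeed, Bernstein's growth inequality gives $|Q(\zeta)|\le E(|\zeta|+\sqrt{1+|\zeta|^2})^D\le Ee^{D|\zeta|}$ for complex $\zeta$. Now apply Cauchy's estimate on $|\zeta|=m/D$.

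\begin{proposition}[Total variation bounds]\label{prop:tv}
\leavevmode
\begin{enumerate}
\item[(a)] $\TV(\mu^{\otimes p},\nu^{\otimes p})^2\le p\,\chi^2(\mu\|\nu)$.
\item[(b)] Let $\mu$ have density $\int\Lambda_\gamma\,\Pi(d\gamma)$ with respect to $\nu$, where each $\Lambda_\gamma$ is a probability density. If $\Pi(\cG^c)\le x$ and $\iint_{\cG\times\cG}\E_\nu[\Lambda_\gamma\Lambda_{\gamma'}]\,d\Pi\,d\Pi\le1+x$, then $2\TV(\mu,\nu)\le x+\sqrt{3x}$.
\end{enumerate}
\end{proposition}
Part (a) follows from Pinsker's inequality. Part (b) follows from $\E_\nu(\int_\cG\Lambda_\gamma\,d\Pi-1)^2\le3x$.

\begin{proposition}[Proposition 7(ii) in the arXiv version of \cite{CCNT}, with indicator loss]\label{prop:ccnt}
If $\alpha_0$ is a sufficiently small universal constant, then for $1\le s\le n$,
\[
\cR_s(I_n)\ge\frac{cs}{n(1+\log_+(s^2/n))}.
\]
\end{proposition}

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:f}}
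Since $|w_m|\le4/m^2$, we have $\sum|w_m|\le7$. The formula for $F_0$ follows from $\E\cos(x(u+N))=e^{-x^2/2}\cos(xu)$, and it gives the uniform bound. A finite difference of order $2K$ annihilates polynomials of lower degree, so
\[
\sum_{m=-K}^K(-1)^m\binom{2K}{K+m}m^{2j}=0\qquad(0\le j<K).
\]
Hence $\sum_mw_mm^2=2$, and $\sum_mw_mm^{2j}=0$ for $2\le j\le K$. Expanding the cosines finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}
The constants $C$ below do not depend on $c_0$, which is chosen last. By \eqref{eq:ass} and $n\le p$, we have $\log(1/\delta)\le\ell/2$. At most one of $\log_+(p/s^2)$ and $\lambda$ is nonzero, and each is at most $\ell$. Therefore
\begin{equation}\label{eq:par}
k\ge2,\qquad k+\lambda\le2\ell,\qquad
\Psi\ge\frac{\ell}{2\log^2(1/\delta)}\ge\max\{d\ell,\,1/\ell\},\qquad
q\Psi\le a^2\le Cq\Psi .
\end{equation}
Rescaling the columns preserves the support of $\beta$ and changes $\|\beta\|$ by at most a factor of two. From now on $X$ is the rescaled matrix, with columns $x_j$. Let $G=X^TX$, and let $G^{\circ i}$ be its $i$th entrywise power.

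\begin{lemma}\label{lem:G}
If $|U|,|V|\le3s$, then $\|(G-I)_{UV}\|\le20\delta$. For $i\ge1$ we have $\|G^{\circ i}_{UU}\|\le2$ and $\|G^{\circ i}\|\le4p/s$. If $s^3\ge p$ and $i\ge6$, then $\|G^{\circ i}\|\le2$.
\end{lemma}
\begin{proof}
Let $E$ be the Gram matrix before rescaling, minus $I$. Split each of $U$ and $V$ into at most nine sets of size at most $\lfloor s/2\rfloor$. Each resulting block of $E$ has norm at most $\delta$, so $\|E_{UV}\|\le9\delta$. Removing the diagonal and rescaling gives $\|(G-I)_{UV}\|\le10\delta/(1-\delta)\le20\delta$.

In particular $\|G_{UU}\|\le2$. Summing $X_UX_U^T$ over a partition of the columns gives $\|G\|\le2\lceil p/s\rceil\le4p/s$. By the Schur product theorem, $0\preceq B\preceq xI$ implies $0\preceq B\circ M\preceq xI$ whenever $M\succeq0$ has unit diagonal. So both bounds pass to entrywise powers.

Finally, each row $v$ of $G-I$ has $\|v\|_{(s)}\le20\delta$. Its entries outside the $s$ largest are therefore at most $20\delta/\sqrt s$ in absolute value. For $i\ge6$ and $s^3\ge p$ we get $\sum_j|v_j|^i\le(20\delta)^6(1+p/s^3)\le1$, which proves the last claim.
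\end{proof}

The next lemma is the usual analysis of hard thresholding \cite{BD,FR}, together with our stopping rule.

\begin{lemma}\label{lem:iht}
Let $y'=X\beta+\zeta$ with $\zeta\sim\cN(0,\varsigma^2I_n)$. With probability at least $1-e^{-t}/10$,
\[
\big|\|\zeta\|^2-n\varsigma^2\big|\le C\varsigma^2\sqrt{tn},\qquad
\|X^T\zeta\|_{(3s)}\le C\varsigma\sqrt{s\ell},\qquad
\|\IHT(y')-\beta\|\le C\varsigma\sqrt{s\ell},
\]
and Algorithm \ref{alg:iht} stops within $C\log(n+\|\beta\|/\varsigma)$ iterations.
\end{lemma}
\begin{proof}
For $|U|=3s$, the variable $\|X_U^T\zeta\|^2$ is at most $2\varsigma^2$ times a $\chi^2_{3s}$ variable. There are at most $e^{3s\ell}$ such sets, and $t\le s\ell\le c_0^2n$. Proposition \ref{prop:chi} thus gives the first two bounds. Assume that they hold, and put $\nu=\|X^T\zeta\|_{(3s)}$. Then $\|\zeta\|\asymp\varsigma\sqrt n$ and $\nu\le\|\zeta\|/32$.

We have $\beta^{i+1}=\mathcal T_s(x)$ with $x=\beta+(I-G)(\beta^i-\beta)+X^T\zeta$. Let $U$ be the union of the supports of $\beta$ and $\beta^{i+1}$. Since $\beta^{i+1}$ is a best $s$-sparse approximation of $x$,
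\[
\|\beta^{i+1}-\beta\|\le2\|(x-\beta)_U\|\le40\delta\|\beta^i-\beta\|+2\nu .
\]
Hence $\|\beta^i-\beta\|\le2^{-i}\|\beta\|+4\nu$. Also $\|\beta\|^2\le2\langle X\beta,y'-\zeta\rangle$, which gives $\|\beta\|\le3\|y'\|+2\nu$. At the stopping time, therefore,
\[
\|\beta^i-\beta\|\le\frac3n\big(\|\zeta\|+2\|\beta^i-\beta\|\big)+6\nu,
\]
and the third bound follows.

Once $2^i\ge8\|\beta\|/\|\zeta\|$, the residual has norm at least $\|\zeta\|/2$. The stopping rule then holds as soon as also $2^i\ge2n\|y'\|/\|\zeta\|$. This proves the iteration count.
\end{proof}

The main step is to show that the correction is insensitive to small nonzero means.

\begin{lemma}\label{lem:corr}
Suppose $s^3\ge p$ and $0\le\theta\le2d$. Let $u\in\R^p$ and a set $J$ satisfy
\begin{equation}\label{eq:u}
|J|\le3s,\qquad\|u_J\|^2\le Cs\ell,\qquad\max_{j\notin J}|u_j|\le Cd\sqrt\ell .
\end{equation}
Let $\xi\sim\cN(0,I_n)$ and $Z=\sum_jf(u_j+\sqrt{1+\theta}\,x_j^T\xi)$. Then
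\[
\big|\E Z-\|u_J\|^2\big|\le Csa^2,\qquad
\|Z-\E Z\|_{L^q}\le Csa^2\min\{1,p/s^2\}^{1/4}.
\]
\end{lemma}
\begin{proof}
Put $F(x)=\E f(x+\sqrt{1+\theta}N)=\E F_0(x+\sqrt\theta N)$. Explicitly,
\[
F(x)=x^2+\theta-a^2\sum_mw_m\big(1-e^{-\theta m^2/(2a^2)}\cos(mx/a)\big).
\]
All frequencies $m/a$ are at most $T$. Moreover $aT\ge1$, and $\theta\le2a^2$ by \eqref{eq:par}. So for all $x$,
\begin{equation}\label{eq:big}
|F(x)-x^2|\le16a^2,\qquad|F'(x)|\le2|x|+7a^2T,\qquad|F^{(i)}(x)|\le9a^2T^i\quad(i\ge2).
\end{equation}

\emph{Coordinates outside $J$.} By Proposition \ref{prop:f}, the Taylor coefficient of $F_0$ of order $m$ vanishes for $m\le2K$, and is otherwise at most $7a^2T^m/m!$ in absolute value. For any $R\ge1$ it is thus bounded by $7a^2R^{-2K}(RT)^m/m!$. It follows that $|F_0^{(i)}(x)|\le7a^2R^{-2K}(RT)^ie^{RT|x|}$, and hence
\[
|F^{(i)}(x)|\le14a^2R^{-2K}(RT)^i\exp\big(RT|x|+R^2T^2\theta/2\big)\qquad(i\ge0).
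\]
Let $x=u_j$ with $j\notin J$, and let $R\le\delta^{-1/8}$. Since $T^2\le\ell$, the exponent is at most $C\delta^{1/4}\ell\le\ell/\log(1/\delta)\le k$. For $R=\delta^{-1/8}$ and $i\le5$ we have $2K-i\ge12k$, so
\[
R^{i-2K}e^k\le\delta^{3k/2}e^k\le\delta^k\le e^{-\ell}\le s/p .
\]
Using this value of $R$, and then $R=e$, we obtain for $j\notin J$
\begin{equation}\label{eq:small}
|F^{(i)}(u_j)|\le14a^2T^i\,\frac sp\quad(0\le i\le5),\qquad
|F^{(i)}(u_j)|\le14a^2(eT)^ie^{-k}\quad(i\ge0).
\end{equation}
The first inequalities in \eqref{eq:big} and \eqref{eq:small} prove the bound on $\E Z=\sum_jF(u_j)$.

\emph{Fluctuations.} By Gaussian integration by parts, the $j$th summand of $Z$ equals
\[
\sum_{i\ge0}\frac{(1+\theta)^{i/2}}{i!}F^{(i)}(u_j)H_i(x_j^T\xi).
\]
Let $Z^V$ be the part of $Z$ indexed by a set $V$. Proposition \ref{prop:herm} gives
\[
\|Z^V-\E Z^V\|_{L^q}^2\le\sum_{i\ge1}\frac{(2q)^i}{i!}\,\|G^{\circ i}_{VV}\|\sum_{j\in V}F^{(i)}(u_j)^2 .
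\]
We bound the matrix norms by Lemma \ref{lem:G}. Since $s^3\ge p$, we have $e^\ell\le es^2$. By \eqref{eq:par}, it follows that
\[
e^{2qT^2}\le e^{\ell/8}\le C\sqrt s,\qquad q\ell\le a^4\ell^3\le Ca^4\sqrt s .
\]
For $V=J$, the bounds \eqref{eq:big} show that the series is at most
\[
Cqs\ell+Csa^4e^{2qT^2}\le Cs^{3/2}a^4 .
\]
For $V=J^c$ we use \eqref{eq:small}. The terms with $i\le5$ contribute at most
\[
C\,\frac ps\cdot p\,a^4\Big(\frac sp\Big)^2e^{2qT^2}\le Cs^{3/2}a^4 .
\]
As $2e^2qT^2\le(k+\lambda)/2$, the terms with $i\ge6$ contribute at most
\[
Cpa^4e^{-2k+2e^2qT^2}\le Cpa^4e^{-k+\lambda/2}\le Cs^2a^4\min\{1,p/s^2\}^{1/2}.
\]
The last step uses $k\ge\log_+(p/s^2)$ and $\lambda\le\log_+(s^2/p)$. Finally, $s^{3/2}\le s^2\min\{1,p/s^2\}^{1/2}$ because $s\le p$. The triangle inequality in $L^q$ completes the proof.
\end{proof}

We can now prove the theorem. Apply Lemma \ref{lem:iht} to $y$, and expand $\|\eta+X(\beta-\IHT(y))\|^2$. With probability at least $1-e^{-t}/10$,
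\begin{equation}\label{eq:pilot}
|\widetilde\sigma^2/\sigma^2-1|\le C\big(\sqrt{t/n}+\eps\big)\le C\delta .
\end{equation}
This settles the case $q\Psi\ge\ell$. If $s^3\le p$, then $\Psi=k\ge2+\frac12\log(p/s)\ge\ell/2$, and we are in that case. So assume from now on that $q\Psi<\ell$ and $s^3>p$.

On the event \eqref{eq:pilot} we have $|\log(\widetilde\sigma^2/\sigma^2)|<d/2$. Hence $\tau^2$ takes one of at most two deterministic values, both in $[e^{-3d}\sigma^2,\sigma^2]$. We analyze steps 4 and 5 for each such deterministic value, without conditioning on \eqref{eq:pilot}, and then take a union bound.

Put $\eta_\pm=\eta\pm\tau g$ and $\theta=(\sigma^2-\tau^2)/(\sigma^2+\tau^2)\in[0,2d]$. Gaussian conditioning gives
\[
\eta_-=\theta\eta_++\tau\sqrt{2(1+\theta)}\,\xi,\qquad\xi\sim\cN(0,I_n)\text{ independent of }\eta_+ .
\]
The vector $h=\beta-\widehat\beta$ is $2s$-sparse and is a function of $\eta_+$. We have $r=Xh+\eta_-$, and so
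\[
z=u+\sqrt{1+\theta}\,X^T\xi,\qquad u=\frac{h+v}{\sqrt2\tau},\qquad v=(G-I)h+\theta X^T\eta_+ .
\]
Condition on a value of $\eta_+$ for which the conclusions of Lemma \ref{lem:iht} hold. Then $\|h\|\le C\sigma\sqrt{s\ell}$, and $\|v\|_{(3s)}\le Cd\sigma\sqrt{s\ell}$ by Lemma \ref{lem:G}. Let $J$ consist of the support of $h$ and the indices of the $s$ largest $|v_j|$. Then \eqref{eq:u} holds, and
\[
\big|2\tau^2\|u_J\|^2-\|Xh\|^2\big|\le2\|h\|\|v_J\|+\|v_J\|^2+20\delta\|h\|^2\le Cd\sigma^2s\ell .
\]
By Lemma \ref{lem:corr} and Markov's inequality, $Z=\sum_jf(z_j)$ satisfies $|Z-\|u_J\|^2|\le Csa^2$, except with probability $\frac12e^{-q}\min\{1,p/s^2\}^{q/4}$. Now write
\[
n(\widehat\sigma^2-\sigma^2)=\big[\|\eta_-\|^2-n(\sigma^2+\tau^2)\big]+2\langle\eta_-,Xh\rangle+\big[\|Xh\|^2-2\tau^2Z\big].
\]
We have just bounded the last bracket by $C\sigma^2(ds\ell+sa^2)$. In the middle term, $\theta|\langle X^T\eta_+,h\rangle|\le Cd\sigma^2s\ell$. The variable $\tau\langle\xi,Xh\rangle$ is conditionally Gaussian, so its absolute value is at most $C\sigma^2\sqrt{ts\ell}\le C\sigma^2\sqrt{tn}$, except with probability $e^{-t}/10$. Unconditionally, the first bracket is at most $C\sigma^2\sqrt{tn}$ in absolute value, except with probability $e^{-t}/10$.

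By \eqref{eq:par}, $d\ell+a^2\le Cq\Psi$, which gives the stated error bound. The failure probabilities for \eqref{eq:pilot} and for the two values of $\tau$ add up to at most $\frac7{10}e^{-t}+e^{-q}\min\{1,p/s^2\}^{q/4}$. The operation count follows from Lemma \ref{lem:iht} and $K=O(\log p)$. \qed

\subsection{Proof of Corollary \ref{cor:main}}
By \eqref{eq:ass}, $p\ge c_0^{-2}$, so $s\ge3$ and $\ell\le\log p$. Hence $\lambda\ge2b\ell$ and $\Psi\le\ell/(2b\log^2(1/\delta))$. Take $t=\log p\le s\ell$. The failure probability is at most $2/p$, because $(p/s^2)^{q/4}\le1/p$. The term $\sqrt{t/n}$ is absorbed, since
\[
\frac{\eps}{\log^2(1/\delta)}\ge\frac{s}{n\ell}\ge\frac{p^b}{\sqrt n\log p}. \tag*{\qed}
\]

\subsection{Proof of Theorem \ref{thm:lower}}
We construct two joint laws of $(X,\beta,\sigma,y)$. Under both, $y$ follows the regression model given $(X,\beta,\sigma)$. The values of $\sigma$ are separated, but the two laws of $(X,y)$ are close, and $X$ is close to Gaussian. Conditioning on $X$ then yields two priors that cannot be distinguished.

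Symbols defined in this subsection are local to it, and constants may depend on $b$. Set
\[
L=\log p,\quad\alpha=\frac b2,\quad\rho=\frac s{2p},\quad\omega=\rho p^\alpha,\quad
R^2=\frac{\alpha L}4,\quad D=\lceil L\rceil,\quad K=\Big\lfloor\frac{c_1L}{\log(1/\eps)}\Big\rfloor .
\]
The constant $c_1\in(0,1/2)$ is chosen in Step 2. Taking $c_b\le c_1/2$ ensures $2\le K\le c_1L$. For large $p$ we have $L/3\le\ell\le L$, $\ n\ge s$ and $sR^2/n\le\eps\le1/4$. The upper bound on $s$ gives
\begin{equation}\label{eq:key}
s^3p^{4\alpha-2}\le p^{-b},\qquad\text{and so}\qquad s\omega^2\to0,\qquad p\omega^2=o(\sqrt s).
\end{equation}

\paragraph{Step 1: two laws with matching high moments.}
We claim that there are probability measures $\pi_0,\pi_1$ on $[-R,R]$ whose moment differences $\Delta_m=\int x^m\,d(\pi_1-\pi_0)$ satisfy
\begin{equation}\label{eq:mom}
\Delta_m=0\quad(K<m\le D),\qquad\Delta_2\ge cK^2/L,
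\end{equation}
with $c$ independent of $c_1$.

Let $E$ be the distance in $C[-1,1]$ from $x^2$ to $V=\operatorname{span}\{1,x^{K+1},\dots,x^D\}$. Let $Q(x)=x^2+Q_0+\sum_{K<m\le D}Q_mx^m$ have norm $E$. Then $|Q_0|\le E$. At $x_0=K/(2eD)$, Proposition \ref{prop:bern} gives $|Q_m|x_0^m\le2^{-m}E$ for $m>K$. Hence $x_0^2\le3E$.

By the Hahn--Banach and Riesz theorems, some signed measure $\nu$ of total mass $|\nu|([-1,1])=1$ annihilates $V$ and has $\int x^2\,d\nu=E$. Since $1\in V$, both $2\nu_+$ and $2\nu_-$ are probability measures. Let $\pi_1$ and $\pi_0$ be their dilations by $R$. Then $\Delta_2=2ER^2$, which proves \eqref{eq:mom}.

\paragraph{Step 2: a small perturbation that cancels the low moments.}
Put
\[
\Gamma=\frac s2\int x^2\,d\pi_1,\qquad r^2=\frac{\Gamma}{n+\Gamma},\qquad
P(w)=-\frac{\rho}{1-\rho}\sum_{m=1}^K\frac{\Delta_m}{r^m\,m!}H_m(w).
\]
Since $s\Delta_2/2\le\Gamma\le n/8$, we have $c\eps(K/L)^2\le r^2\le1/8$.

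Let $W=5\sqrt L$. On $[-W,W]$, and for $m\le K$, we have $|H_m|\le(6\sqrt L)^m$ and $|H_m'|\le L(6\sqrt L)^m$. Also $|\Delta_m|\le2L^{m/2}$. So on this interval
\[
\max(|P|,|P'|)\le4\rho L\sum_{m\le K}\frac{(6L/r)^m}{m!}\le4\rho L\Big(\frac{6eL}{rK}\Big)^K .
\]
The logarithm of the last power is at most
\[
K\log\frac{CL^2}{K^2}+\frac K2\log\frac1\eps\le L\Big(\sup_{0<x\le c_1}x\log\frac C{x^2}+\frac{c_1}2\Big).
\]
Choose $c_1$ so that this is at most $\alpha L/2$. Then $\max(|P|,|P'|)\le\omega/2$ on $[-W,W]$ for large $p$. For $|w|>W$, the same calculation gives $|P(w)|\le(|w|/W)^K\le e^{w^2/25}$.

Let $\overline P$ be the continuous function that equals $P$ on $[-W,W]$ and is constant on each side of this interval. Put $h=\overline P-\E\overline P(N)$. Since $\E P(N)=0$, we have $\|h-P\|_{L^2(\phi)}^2\le4\E[e^{2N^2/25};|N|>W]$. Therefore
\begin{equation}\label{eq:h}
\E h(N)=0,\qquad|h|\le\omega,\qquad h\text{ is $\omega$-Lipschitz},\qquad\|h-P\|_{L^2(\phi)}^2\le Cp^{-10}.
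\end{equation}

\paragraph{Step 3: the two joint laws.}
Write $X=A/\sqrt n$, and let $A_j$ be the columns of $A$. For $i\in\{0,1\}$, define $\P_i$ as follows.
\begin{enumerate}
\item Include each index in a set $S$ independently with probability $\rho$. Draw $\gamma_j\sim\pi_i$ independently for $j\in S$, and put $\gamma_j=0$ otherwise.
\item Draw independent $y,g_1,\dots,g_p\sim\cN(0,I_n)$. For $j\in S$ put $A_j=\gamma_jy/\sqrt n+g_j$. These columns determine $u=A\gamma/\|A\gamma\|$.
\item Draw the remaining columns independently. Under $\P_0$ they are standard Gaussian. Under $\P_1$ they have density $1+h(\langle A_j,u\rangle)$ with respect to $\cN(0,I_n)$.
\end{enumerate}
If $\gamma=0$, which has probability $o(1)$ under $\P_1$, we use fixed unit vectors for $u$ and for the vector $v$ below.

The third stage depends only on $(S,\gamma,A_S)$. Completing the square in $y$ thus shows that, under both laws,
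\begin{equation}\label{eq:model}
y\mid(S,\gamma,A)\sim\cN(X\beta,\sigma^2I_n),\qquad\sigma^2=\frac1{1+\|\gamma\|^2/n},\qquad\beta=\sigma^2\gamma .
\end{equation}
Define the events
\[
\cG_i=\Big\{|S|\le s,\ \ \big|\|\gamma\|^2-\E_i\|\gamma\|^2\big|\le s\Delta_2/8\Big\}.
\]
We have $\E|S|=s/2$, $\ \operatorname{Var}_i\|\gamma\|^2\le R^2\,\E_i\|\gamma\|^2\le sR^4$ and $\Delta_2\ge c/L$. By Chebyshev's inequality, $\P_i(\cG_i)\to1$.

In Steps 4--6 we prove that
\begin{equation}\label{eq:tv}
\TV\big(\P_0^{A,y},\P_1^{A,y}\big)\to0 .
\end{equation}
The law of $y$ is the same under both models. We may therefore fix $y$ with $|\|y\|-\sqrt n|\le R$, an event of probability $1-o(1)$. All estimates are uniform in such $y$. Write
\[
\kappa=\|y\|/\sqrt n\le2,\qquad\bar y=y/\|y\|,\qquad A_j=z_j\bar y+B_j\quad\text{with }B_j\perp y .
\]
Let $\varphi_i(z)=\int\phi(z-\kappa x)\,\pi_i(dx)$. Under $\P_0$, the $z_j$ are i.i.d.\ with density $f_0=(1-\rho)\phi+\rho\varphi_0$. The matrix $B$ is independent of $z$ and has independent standard Gaussian columns in $y^\perp$. Call this law of $B$ the \emph{reference law}.

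\paragraph{Step 4: fixing the angle between $u$ and $y$.}
Work under $\P_1$, and let $v=B\gamma/\|B\gamma\|$. Then $u=\bar y\sin\psi+v\cos\psi$, where $\tan\psi$ is distributed as $(\kappa\|\gamma\|+N)/\chi_{n-1}$. We have
\[
\E_1(\|\gamma\|-\sqrt\Gamma)^2\le\operatorname{Var}_1(\|\gamma\|^2)/\Gamma\le R^2 .
\]
Hence $\tan\psi=\sqrt{\Gamma/n}+O_\P(R/\sqrt n)$. As $\kappa=1+O(R/\sqrt n)$ and $\kappa^2r^2\le1/2$, the unit vector
\[
u_*=\kappa r\,\bar y+\sqrt{1-\kappa^2r^2}\,v
\]
satisfies $\|u-u_*\|=O_\P(R/\sqrt n)$.

Let $\P_*$ be obtained from $\P_1$ by using $u_*$ in place of $u$ in the third stage. Given $(S,\gamma,A_S)$, by \eqref{eq:h} the $\chi^2$-divergence between the two laws of one remaining column is at most $2\omega^2\|u-u_*\|^2$. By \eqref{eq:key}, $p\omega^2R^2/n\to0$. Proposition \ref{prop:tv}(a) and bounded convergence give $\TV(\P_1,\P_*)\to0$.

\paragraph{Step 5: the components along $y$.}
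Write $U=U_{\kappa r}$. Under $\P_*$, integrating out $B_j$ for $j\notin S$ shows that the triples $(\mathbf 1_{j\in S},\gamma_j,z_j)$ are i.i.d. The density of $z_j$ is
\[
f_1=(1-\rho)(1+Uh)\phi+\rho\varphi_1 .
\]
We have $(\varphi_1-\varphi_0)/\phi=\sum_{m\ge1}\kappa^m\Delta_mH_m/m!$. By the definition of $P$ and by \eqref{eq:mom},
\[
\frac{f_1-f_0}{\phi}=(1-\rho)U(h-P)+\rho\sum_{m>D}\frac{\kappa^m\Delta_m}{m!}H_m .
\]
Now $f_0\ge\phi/2$ and $\kappa^2R^2\le\alpha L$. For $m>D$ we have $(\alpha L)^m/m!\le(e\alpha)^m\le e^{-2m}$. Thus
\[
\chi^2(f_1\|f_0)\le Cp^{-10}+C\sum_{m>D}\frac{(\alpha L)^m}{m!}\le Cp^{-2},
\]
and $\TV(f_1^{\otimes p},f_0^{\otimes p})\to0$.

\paragraph{Step 6: the components orthogonal to $y$.}
Under $\P_*$, given $(z,S,\gamma)$, the density of $B$ with respect to the reference law is
\[
\Lambda=\prod_{j\notin S}\big(1+k_j(\langle B_j,v\rangle)\big),\qquad
1+k_j(w)=\frac{1+h(\kappa rz_j+\sqrt{1-\kappa^2r^2}\,w)}{1+Uh(z_j)} .
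\]
Here $v$ depends on $B$ only through $B_S$. Also $\E k_j(N)=0$ and $|k_j|\le4\omega$.

Fix $z$ and two points $(S,\gamma),(S',\gamma')$ of $\cG_1$, with densities $\Lambda,\Lambda'$ and directions $v,v'$. Let $\E_B$ denote expectation under the reference law. Integrate out the columns outside $S\cup S'$. By Proposition \ref{prop:herm}(a), each contributes a factor of at most $1+16\omega^2|\langle v,v'\rangle|$. Hence
\[
\E_B[\Lambda\Lambda']\le\E_B\Big[\prod_{j\in S'\setminus S}\big(1+k_j(\langle B_j,v\rangle)\big)\cdot
\prod_{j\in S\setminus S'}\big(1+k_j(\langle B_j,v'\rangle)\big)\cdot e^{16p\omega^2|\langle v,v'\rangle|}\Big].
\]
Given $B_S$, the factors of the first product are independent. Its third moment is therefore at most $(1+C\omega^2)^s=1+o(1)$. The same holds for the second product. With $M=48p\omega^2=o(\sqrt n)$, H\"older's inequality gives
\[
\E_B[\Lambda\Lambda']\le(1+o(1))\big(\E_Be^{M|\langle v,v'\rangle|}\big)^{1/3}.
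\]

The vectors $B\gamma/\|\gamma\|$ and $B\gamma'/\|\gamma'\|$ are standard Gaussian in $y^\perp$, with correlation $x=\langle\gamma,\gamma'\rangle/(\|\gamma\|\|\gamma'\|)$. So for a standard normal $N$,
\[
\Big\langle v,\frac{B\gamma'}{\|\gamma'\|}\Big\rangle=x\,\frac{\|B\gamma\|}{\|\gamma\|}+\sqrt{1-x^2}\,N .
\]
Except with probability $e^{-cn}$, both vectors have norm in $[\sqrt n/2,2\sqrt n]$, and then $|\langle v,v'\rangle|\le4|x|+2|N|/\sqrt n$. Consequently
\[
\E_Be^{M|\langle v,v'\rangle|}\le e^{4M|x|}\,\E e^{2M|N|/\sqrt n}+e^{M-cn}\le(1+o(1))e^{4M|x|}.
\]
On $\cG_1$ we have $\|\gamma\|^2\ge\Gamma/2\ge cs/L$, so $|x|\le CL^2|S\cap S'|/s$. Thus, uniformly in $z$ and over $\cG_1\times\cG_1$,
\[
\E_B[\Lambda\Lambda']\le(1+o(1))\,e^{\vartheta|S\cap S'|},\qquad\vartheta=CML^2/s=o(1).
\]

Now draw $(S,\gamma)$ and $(S',\gamma')$ independently from the conditional law under $\P_*$ given $z$. By Step 5, the events $\{j\in S\}$ are conditionally independent, with probabilities $\rho_j=\rho\varphi_1(z_j)/f_1(z_j)$. So
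\[
\E_*\big[e^{\vartheta|S\cap S'|}\mid z\big]\le\exp\Big(2\vartheta\sum_j\rho_j^2\Big).
\]
Since $f_1\ge\phi/4$,
\[
\E_*\rho_j^2\le4\rho^2\int\frac{\varphi_1^2}\phi=4\rho^2\iint e^{\kappa^2xx'}\,\pi_1(dx)\,\pi_1(dx')\le4\rho^2p^\alpha .
\]
By \eqref{eq:key}, $\vartheta\,\E_*\sum_j\rho_j^2\le CL^2s^3p^{3\alpha-2}\to0$. Also $\P_*(\cG_1\mid z)\to1$ in probability. Proposition \ref{prop:tv}(b) shows that the total variation distance between the law of $B$ given $z$ and the reference law tends to zero in probability, and hence in mean. Together with Steps 4 and 5, this proves \eqref{eq:tv}.

\paragraph{Step 7: the design is close to Gaussian.}
We no longer condition on $y$. Let $\mu$ be the law of an $n\times p$ matrix with i.i.d.\ standard normal entries. Under $\P_0$, given $\gamma$, the rows of $A$ are i.i.d.\ $\cN(0,I+\gamma\gamma^T/n)$. If $|S|,|S'|\le s$, a Gaussian integral shows that the two corresponding densities have inner product
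\[
\big(1-\langle\gamma,\gamma'\rangle^2/n^2\big)^{-n/2}\le\exp\big(R^4|S\cap S'|^2/n\big)
\]
in $L^2(\mu)$. For independent draws, $|S\cap S'|$ is binomial with parameters $p$ and $\rho^2$. If $|S\cap S'|\le\sqrt s/L^2$, the right side is $1+o(1)$. A value $j$ with $\sqrt s/L^2<j\le s$ contributes to the expectation at most
\[
(ep\rho^2/j)^je^{R^2j}\le\big(L^2s^{3/2}p^{\alpha-1}\big)^j .
\]
By \eqref{eq:key}, these terms sum to $o(1)$. Proposition \ref{prop:tv}(b) gives $\TV(\P_0^A,\mu)\to0$. By \eqref{eq:tv}, also $\TV(\P_1^A,\mu)\to0$.

\paragraph{Step 8: conditioning on the design.}
Both $\P_0^A$ and $\P_1^A$ have positive densities with respect to $\mu$. By the triangle inequality,
\[
\int\TV\big(\P_0^{y\mid A},\P_1^{y\mid A}\big)\,d\mu\le\TV(\mu,\P_0^A)+\TV\big(\P_0^{A,y},\P_1^{A,y}\big)+\TV(\P_1^A,\mu)\to0 .
\]
Similarly, $\int\P_i(\cG_i^c\mid A)\,d\mu\to0$. So on a set of matrices of $\mu$-measure $1-o(1)$, all three integrands are $o(1)$. Fix such a matrix.

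By \eqref{eq:model}, $\P_i^{y\mid A}$ is a mixture of regression models with design $X$, and $\beta$ is $s$-sparse on $\cG_i$. The values of $\|\gamma\|^2$ on $\cG_0$ and $\cG_1$ lie in two subintervals of $[0,n]$ at distance at least $s\Delta_2/4$. The corresponding values of $\sigma^2\le1$ lie in two intervals at distance at least $s\Delta_2/(16n)$.

Suppose an estimator had relative error at most $s\Delta_2/(40n)$ with probability at least $2/3$, for all $s$-sparse $\beta$ and all $\sigma$. Thresholding it would test the two mixtures with total error at most $2/3+o(1)$. This is impossible, because their total variation distance is $o(1)$. Hence
\[
\cR_s(X)\ge\frac{s\Delta_2}{40n}\ge\frac{csK^2}{nL}\ge\frac{c\,\eps}{\log^2(1/\eps)}. \tag*{\qed}
\]

\subsection{Proof of Corollary \ref{cor:sharp}}
Algorithm \ref{alg:main} is randomized. Its conditional median given $y$ is a nonrandomized estimator with the same error bound and at most twice the failure probability. So Corollary \ref{cor:main} bounds $\cR_s(X)$ for large $p$. This gives both upper bounds, with $\delta=C\sqrt\eps$ in part (a). The lower bound in (a) is Theorem \ref{thm:lower}.

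For the lower bound in (b), take $X=[I_n,B]$, where $B$ is an $n\times(p-n)$ matrix with i.i.d.\ $\cN(0,1/n)$ entries. A fixed submatrix of $B$ with at most $s$ rows and $s$ columns has norm greater than $(2\sqrt s+x)/\sqrt n$ with probability at most $e^{-x^2/2}$ \cite{FR}. There are at most $e^{2s\ell}$ such submatrices. So with positive probability they all have norm $O(\sqrt\eps)$, and $B$ has the RIP of order $s$ and level $O(\sqrt\eps)$. Expanding $\|v+Bv'\|^2$ then shows that $X$ has the RIP of order $s$ and level $C\sqrt\eps\le\delta$. Restricting $\beta$ to the first $n$ coordinates and using Proposition \ref{prop:ccnt}, we obtain
\[
\cR_s(X)\ge\cR_s(I_n)\ge\frac{cs}{n\log p}. \tag*{\qed}
\]

\end{document}
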